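\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{A Short Proof of the Wang--Li Bound for\\ Convex-Concave Minimax Optimization}
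\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(\x,\y)$ be $m_\x$-strongly convex in $\x$, $m_\y$-strongly concave in $\y$ and $(L_\x,L_{\x\y},L_\y)$-smooth, and let $L=\max\{L_\x,L_{\x\y},L_\y\}$. Wang and Li~\cite{wang} proved that its saddle point can be found with
$\tilde O\Bigl(\sqrt{\frac{L_\x}{m_\x}+\frac{L\cdot L_{\x\y}}{m_\x m_\y}+\frac{L_\y}{m_\y}}\ln(1/\epsilon)\Bigr)$
gradient evaluations, using four nested loops. We give a short proof of this theorem. Our algorithm has fixed parameters and calls accelerated gradient descent once per iteration. It is analyzed by adding three elementary inequalities, and the only convergence result we import is Nesterov's textbook rate. The bound is smaller than the original one by two logarithmic factors, and the argument also covers constrained problems.
\end{abstract}

\section{Introduction}
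We are concerned with the number of gradient evaluations needed to solve
\begin{equation}\label{eq:problem}
\min_{\x\in\R^n}\max_{\y\in\R^m} f(\x,\y),
\end{equation}
where $f$ is smooth, strongly convex in $\x$ and strongly concave in $\y$. Five numbers describe such a function: the moduli $m_\x,m_\y$, the smoothness constants $L_\x,L_\y$ of the two blocks, and the coupling constant $L_{\x\y}$ (Definition~\ref{def:class}). We abbreviate
\[
L:=\max\{L_\x,L_{\x\y},L_\y\},\qquad
\kappa:=\frac{L^2}{m_\x m_\y},\qquad
K:=\sqrt{\frac{L_\x}{m_\x}+\frac{L\cdot L_{\x\y}}{m_\x m_\y}+\frac{L_\y}{m_\y}} .
\]
The main theorem of Wang and Li~\cite[Theorem 3]{wang} says that the distance to the saddle point can be reduced from $R$ to $\epsilon$ with
\begin{equation}\label{eq:wl}
O\bigl(K\ln^3(\kappa)\ln(\kappa R/\epsilon)\bigr)
\end{equation}
gradient evaluations, where logarithms are understood to be bounded away from zero. Podlipnova et al.~\cite{podlipnova} recently showed that the coefficient $K$ is optimal once the variables are scaled so that $L_\x=L_\y$.

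We know of two proofs of this upper bound, and both pass through several layers of minimax subproblems. Wang and Li nest an accelerated proximal point method in $\x$, a second one in $\y$, alternating best response, and accelerated gradient descent (AGD). Their analysis needs an inexact estimate sequence, an induction that controls warm starts, and polynomially small tolerances for the subproblems. Podlipnova et al.\ prove a stronger statement. They use an accelerated proximal scheme with time-varying weights, analyze it through a partial Fenchel conjugate, and apply it recursively under a rule that balances the levels.

We show that one layer is enough. The paper has three parts.
\begin{enumerate}
\item We analyze a proximal point method with a moving anchor, whose subproblems need only be solved to relative error $1/2$. The proof that its potential contracts takes half a page and does not use smoothness (Theorem~\ref{thm:outer}).
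\item One call to AGD achieves this relative error (Theorem~\ref{thm:inner}). The two results give the complexity
\[
O\bigl(K\ln(2\kappa)\ln(2\kappa R/\epsilon)\bigr),
\]
which implies \eqref{eq:wl} for all values of the parameters (Theorem~\ref{thm:main}). Beyond the quoted rate of AGD, no estimate sequence, conjugate function, recursion or restart is involved.
\item The same potential recovers the results of~\cite{wang} for constrained problems and for problems without strong convexity or concavity (Section~\ref{sec:implications}).
\end{enumerate}
The outer iteration is a close relative of a method of Zhang and Xu~\cite{zhangxu}, and the inner step uses a decoupling idea found in Luo et al.~\cite{luo}. Section~\ref{sec:related} describes what we share with these works.

\section{Preliminaries}
Norms are Euclidean, and a function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We write $\z=[\x;\y]$, and $\vv_\x,\vv_\y$ denote the two blocks of a vector $\vv\in\R^{n+m}$.

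\begin{definition}\label{def:class}
A differentiable $f:\R^n\times\R^m\to\R$ belongs to $\mathcal F(m_\x,m_\y,L_\x,L_{\x\y},L_\y)$ if, for all $\x$ and $\y$,
\begin{enumerate}
\item $f(\cdot,\y)$ is $m_\x$-strongly convex and $L_\x$-smooth;
\item $f(\x,\cdot)$ is $m_\y$-strongly concave and $L_\y$-smooth;
\item $\nabla_\x f(\x,\cdot)$ and $\nabla_\y f(\cdot,\y)$ are $L_{\x\y}$-Lipschitz.
\end{enumerate}
\end{definition}

Unless stated otherwise, $m_\x,m_\y>0$. Such an $f$ is $2L$-smooth. It has a unique saddle point $\z^*=[\x^*;\y^*]$, and $\nabla f(\z^*)=\zero$. The gradient complexity of an algorithm is the number of times it evaluates $\nabla f$.

Three reductions simplify the notation. First, as in~\cite{wang}, replace $f$ by $f(a\x,\y/a)$ with $a=(L_\y/L_\x)^{1/4}$. Both $L_\x$ and $L_\y$ become $\sqrt{L_\x L_\y}$, while $L_\x/m_\x$, $L_\y/m_\y$, $L_{\x\y}$ and $m_\x m_\y$ keep their values. So $L$, $K$ and $\kappa$ do not grow, and distances change by a factor of at most $\max\{a,1/a\}\le\kappa^{1/4}$. Second, if $m_\x>m_\y$, negate $f$ and exchange the players. Third, divide $f$ by $\max\{4L_{\x\y},m_\y\}$. The last two steps preserve $K$, $\kappa$ and distances. We may therefore work under the following assumption.

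\begin{assumption}\label{ass}
$f\in\mathcal F(m_\x,m_\y,L_\x,L_{\x\y},L_\y)$ with $L_\x=L_\y$, $m_\x\le m_\y$ and $\max\{4L_{\x\y},m_\y\}=1$.
\end{assumption}

Our algorithms use the parameters
\begin{equation}\label{eq:params}
c:=\frac{m_\y}{4},\qquad \gamma:=\frac{\sqrt{m_\x m_\y}}{4},\qquad \ell:=2(1+L),\qquad N:=\bigl\lceil 3\sqrt{\ell}\,\ln(10\ell)\bigr\rceil .
\end{equation}
Note that $0<\gamma\le c\le 1/4$.

\section{Related Work}\label{sec:related}
Lower bounds for \eqref{eq:problem} were proved by Zhang et al.~\cite{zhang} and Ibrahim et al.~\cite{ibrahim}. In terms of the single smoothness constant $L$, Lin et al.~\cite{lin} reached the optimal coefficient $\sqrt\kappa$ up to logarithms, and Kovalev and Gasnikov~\cite{kovalev} removed the logarithms. These upper bounds do not improve when $L_{\x\y}\ll L$. Podlipnova et al.~\cite{podlipnova} determine the complexity in all five parameters. Their bound, stated in a weighted norm, contains no logarithm of a condition number, and they count calls to composite terms separately. We do not reprove those refinements. Nor do we treat the separate theorem of~\cite{wang} on quadratics, which was improved by methods for bilinear coupling~\cite{jin,kgr}.

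The closest precedent for our outer loop is the single-loop predictor--corrector method of Zhang and Xu~\cite{zhangxu}, of complexity $O(\sqrt\kappa\ln(\kappa/\epsilon))$. They give momentum only to the player with the smaller modulus. They also combine the objective value with squared update directions in a potential, and absorb the prediction error into a negative square. Our analysis shares all three features. Their descent lemma, however, uses a step size $O(1/L)$ inside its proof. Ours does not involve $L$, which allows the much longer steps needed for \eqref{eq:wl} and shortens the calculation.

Freezing the opponent in a proximal subproblem, so that the error depends only on $L_{\x\y}$, is the basis of the decoupled method of Luo et al.~\cite{luo}. The underlying observation, that regularization of order $L_{\x\y}$ makes best response effective, is already central to~\cite{wang}.

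Relative error criteria for proximal steps go back to Solodov and Svaiter~\cite{solodov}. Anchored extragradient methods were studied by Yoon and Ryu~\cite{yoon}, and moving anchors by Alcala et al.~\cite{alcala}. Our potential is modeled on the energies used for inertial dynamics with Hessian damping~\cite{alvarez}. We estimate its first term as in the last-iterate analysis of the extragradient method~\cite{gorbunov}.

\section{Refined Dependence on $L_{\x\y}$ with Two Loops}

\subsection{Frozen Best Response}
We begin with a single proximal step. Given a center $\z=[\x;\y]$ and an anchor $\vu\in\R^n$, consider
\[
\min_{\x'}\max_{\y'}\Bigl\{f(\x',\y')+\frac{\nm{\x'-\x}^2+\gamma\nm{\x'-\vu}^2}{2(1+c)}-\frac{\nm{\y'-\y}^2}{2}\Bigr\}.
\]
Its solution is the zero of the residual
\begin{equation}\label{eq:residual}
\ve(\z';\z,\vu):=\z'-\z+\begin{bmatrix}(1+c)\nabla_\x f(\z')+\gamma(\x'-\vu)\\ -\nabla_\y f(\z')\end{bmatrix}.
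\end{equation}
Suppose we have a guess $\hat\z=[\hat\x;\hat\y]$ of the solution, and each player responds to the guessed move of the other. Together they then minimize
\begin{equation}\label{eq:psi}
\Psi(\z'):=(1+c)f(\x',\hat\y)-f(\hat\x,\y')+\frac12\nm{\z'-\z}^2+\frac{\gamma}{2}\nm{\x'-\vu}^2 .
\end{equation}
This function is $1$-strongly convex and $\ell$-smooth, so AGD applies. Because $L_{\x\y}\le 1/4$, freezing the opponent changes the residual by only a fraction of $\nm{\z'-\hat\z}$.

\begin{algorithm}[ht]
\caption{Frozen Best Response}\label{alg:inner}
\begin{algorithmic}[1]
\Require Center $\z$, anchor $\vu$, guess $\hat\z$
\State Run $N$ steps of AGD on the function $\Psi$ in \eqref{eq:psi}, starting from $\hat\z$
\State \Return the last iterate $\z'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inner}
Under Assumption~\ref{ass}, for any $\z$, $\vu$ and $\hat\z$, Algorithm~\ref{alg:inner} uses $2N$ evaluations of $\nabla f$ and returns $\z'$ such that
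\[
\nm{\ve(\z';\z,\vu)}\le\tfrac12\nm{\z'-\hat\z}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:inner}.

\subsection{Anchored Proximal Point for Minimax Optimization}
We next need an outer method for which this accuracy suffices. In Algorithm~\ref{alg:outer}, each iterate has a velocity $\vp_t$. It is the descent-ascent direction, plus a pull of $\x_t$ towards an anchor $\vu_t$. The anchor takes long gradient steps, of size $c/\gamma=\sqrt{m_\y/m_\x}$.

\begin{algorithm}[ht]
\caption{Anchored Proximal Point}\label{alg:outer}
\begin{algorithmic}[1]
\Require Initial point $\z_0=[\x_0;\y_0]$
\State $\vu_0\gets\x_0$
\For{$t=0,\dots,T-1$}
\State $\vp_t\gets[\,\gamma(\vu_t-\x_t)-\nabla_\x f(\z_t)\,;\ \nabla_\y f(\z_t)\,]$,\quad $\hat\z_t\gets\z_t+\vp_t$
\State Find $\z_{t+1}$ with $\nm{\ve(\z_{t+1};\z_t,\vu_t)}\le\frac12\nm{\z_{t+1}-\hat\z_t}$
\State $\vu_{t+1}\gets\vu_t-(c/\gamma)\nabla_\x f(\z_{t+1})$
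\EndFor
\end{algorithmic}
\end{algorithm}

Substituting line 5 into the definition of $\vp_{t+1}$ gives $\ve(\z_{t+1};\z_t,\vu_t)=\z_{t+1}-\z_t-\vp_{t+1}$. Line 4 thus asks that the new velocity match the step twice as well as the old one:
\begin{equation}\label{eq:accept}
\nm{\z_{t+1}-\z_t-\vp_{t+1}}\le\tfrac12\nm{\z_{t+1}-\z_t-\vp_t}.
\end{equation}
We measure progress by
\begin{equation}\label{eq:potential}
E_t:=\nm{\vp_t}^2+m_\y\bigl(f(\z_t)-f(\z^*)\bigr)+\gamma^2\nm{\vu_t-\x^*}^2 .
\end{equation}
The last two terms are what one would use for accelerated minimization in $\x$. The obstacle in a game is that the maximizing player increases $f$. But whenever $\y$ moves, strong concavity lowers $\nm{\vp_t}^2$, and this pays for the increase.

\begin{theorem}\label{thm:outer}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:outer} satisfies $(1+\gamma/8)E_{t+1}\le E_t$ for every $t$, and
\[
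\nm{\z_T-\z^*}^2\le 28\kappa\,(1+\gamma/8)^{-T}\nm{\z_0-\z^*}^2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:outer}.

\subsection{Anchored Best Response}
Our full method, Anchored Best Response, normalizes $f$ as in Assumption~\ref{ass} and runs Algorithm~\ref{alg:outer}. It implements line 4 by calling Algorithm~\ref{alg:inner} on $(\z_t,\vu_t,\hat\z_t)$. There are $\tilde O(1/\sqrt{m_\x m_\y})$ iterations of cost $\tilde O(\sqrt L)$ each, and the normalization ensures $\sqrt{L/(m_\x m_\y)}\le 2K$. Appendix~\ref{app:main} carries out this count.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F(m_\x,m_\y,L_\x,L_{\x\y},L_\y)$ and $0<\epsilon\le\nm{\z_0-\z^*}$. Anchored Best Response reaches $\nm{\z_T-\z^*}\le\epsilon$ with gradient complexity
\[
O\left(\sqrt{\frac{L_\x}{m_\x}+\frac{L\cdot L_{\x\y}}{m_\x m_\y}+\frac{L_\y}{m_\y}}\cdot\ln\left(\frac{2L^2}{m_\x m_\y}\right)\ln\left(\frac{2L^2}{m_\x m_\y}\cdot\frac{\nm{\z_0-\z^*}}{\epsilon}\right)\right).
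\]
\end{theorem}

\subsection{Extensions of Theorem~\ref{thm:main}}\label{sec:implications}
The first logarithm arises only because AGD is not optimal at making gradients small. A known replacement removes it.

\begin{corollary}\label{cor:nolog}
With a different minimization method in Algorithm~\ref{alg:inner}, the complexity in Theorem~\ref{thm:main} becomes $O\bigl(K\ln(2\kappa\nm{\z_0-\z^*}/\epsilon)\bigr)$.
\end{corollary}

Now restrict the players to nonempty closed convex sets $\mathcal X$ and $\mathcal Y$ onto which we can project. A feasible $\z$ is an $\epsilon$-saddle point if its duality gap $\max_{\y'\in\mathcal Y}f(\x,\y')-\min_{\x'\in\mathcal X}f(\x',\y)$ is at most $\epsilon$.

\begin{theorem}\label{thm:constrained}
Let $f\in\mathcal F(m_\x,m_\y,L_\x,L_{\x\y},L_\y)$. Suppose the starting point is within distance $R$ of the saddle point of $f$ on $\mathcal X\times\mathcal Y$, and $0<\epsilon\le LR^2$. Then an $\epsilon$-saddle point can be found with $O\bigl(K\ln(2\kappa)\ln(2\kappa LR^2/\epsilon)\bigr)$ gradient evaluations and projections.
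\end{theorem}

The regularization argument of~\cite{lin} then yields the two consequences drawn in~\cite{wang}.

\begin{corollary}\label{cor:cc}
Let $\mathcal X,\mathcal Y$ have finite diameters $D_\x,D_\y$, and let $0<\epsilon\le L\min\{D_\x,D_\y\}^2$. In the cases $m_\x>m_\y=0$ and $m_\x=m_\y=0$, an $\epsilon$-saddle point can be found with gradient complexity, respectively,
\[
\tilde O\left(\sqrt{\frac{L_\x}{m_\x}+\frac{(m_\x L_\y+L\cdot L_{\x\y})D_\y^2}{m_\x\epsilon}}\right)
\quad\text{and}\quad
\tilde O\left(1+\sqrt{\frac{L_\x D_\x^2+L_\y D_\y^2}{\epsilon}}+\frac{D_\x D_\y\sqrt{L\cdot L_{\x\y}}}{\epsilon}\right).
\]
\end{corollary}
These statements are proved in Appendices~\ref{app:constrained} and~\ref{app:cor}. Theorem~\ref{thm:main} does not depend on them.

\section{Conclusion}
The bound of Wang and Li follows from two facts. An anchored proximal step contracts the potential \eqref{eq:potential} even when it is computed to relative error $1/2$. For step sizes up to order $1/L_{\x\y}$, one convex minimization delivers that accuracy. It would be interesting to know whether the inner iterations can be absorbed into the potential too, giving an equally short analysis of a single-loop method with coefficient $K$.

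\appendix

\section{Two Standard Properties}
At a point $\z$ we write $\vg=\nabla_\x f(\z)$ and $\vh=\nabla_\y f(\z)$, and likewise $\vg',\vh'$ at $\z'$.

\begin{fact}\label{fact:two}
For all $\z$ and $\z'$,
\begin{gather}
f(\z')-f(\z)\le\ip{\vg'}{\x'-\x}+\ip{\vh}{\y'-\y}-\frac{m_\x}{2}\nm{\x'-\x}^2-\frac{m_\y}{2}\nm{\y'-\y}^2,\label{eq:two}\\
\ip{\vg'-\vg}{\x'-\x}-\ip{\vh'-\vh}{\y'-\y}\ge m_\y\nm{\y'-\y}^2.\label{eq:mono}
\end{gather}
\end{fact}
\begin{proof}
For \eqref{eq:two}, bound $f(\x',\y')-f(\x,\y')$ by strong convexity and $f(\x,\y')-f(\x,\y)$ by strong concavity. For \eqref{eq:mono}, add \eqref{eq:two} to the same inequality with $\z$ and $\z'$ exchanged.
\end{proof}

Let $\Psi$ be $1$-strongly convex and $\ell$-smooth, with minimizer $\w^*$. AGD starts from $\tilde\w_0=\w_0$ and iterates
\[
\w_{k+1}=\tilde\w_k-\tfrac1\ell\nabla\Psi(\tilde\w_k),\qquad
\tilde\w_{k+1}=\w_{k+1}+\tfrac{\sqrt\ell-1}{\sqrt\ell+1}(\w_{k+1}-\w_k).
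\]
\begin{fact}[{\cite[Theorem 2.2.3]{nesterov}}]\label{fact:agd}
$\nm{\w_N-\w^*}^2\le(\ell+1)\exp(-N/\sqrt\ell)\,\nm{\w_0-\w^*}^2$.
\end{fact}

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
Each gradient of $\Psi$ costs two evaluations of $\nabla f$. Let $\w^*$ minimize $\Psi$, and put $r:=\nm{\hat\z-\w^*}$. By Fact~\ref{fact:agd} and the choice of $N$,
\begin{equation}\label{eq:smallgrad}
\nm{\nabla\Psi(\z')}\le\ell\nm{\z'-\w^*}\le\ell\sqrt{\frac{\ell+1}{1000\,\ell^3}}\;r\le\frac r7 .
\end{equation}
Strong convexity gives $\nm{\z'-\w^*}\le\nm{\nabla\Psi(\z')}\le r/7$. Hence $\nm{\z'-\hat\z}\ge 6r/7$, and so $\nm{\nabla\Psi(\z')}\le\frac16\nm{\z'-\hat\z}$. Comparing \eqref{eq:residual} with \eqref{eq:psi},
\begin{equation}\label{eq:freeze}
\ve(\z';\z,\vu)-\nabla\Psi(\z')=
\begin{bmatrix}(1+c)\bigl(\nabla_\x f(\x',\y')-\nabla_\x f(\x',\hat\y)\bigr)\\ \nabla_\y f(\hat\x,\y')-\nabla_\y f(\x',\y')\end{bmatrix}.
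\end{equation}
The right side has norm at most $(1+c)L_{\x\y}\nm{\z'-\hat\z}\le\frac5{16}\nm{\z'-\hat\z}$. The theorem follows since $\frac16+\frac5{16}<\frac12$. \qed

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Translate so that $\z^*=\zero$ and $f(\z^*)=0$. Taking either point in \eqref{eq:two} to be $\z^*$ gives, for every $\z$,
\begin{equation}\label{eq:sandwich}
\ip{\vh}{\y}+\frac{m_\x}{2}\nm{\x}^2+\frac{m_\y}{2}\nm{\y}^2\le f(\z)\le\ip{\vg}{\x}.
\end{equation}
We drop the index $t$ and mark quantities at time $t+1$ with a prime. The definition of the velocity reads
\begin{equation}\label{eq:velocity}
\gamma\vu=\vp_\x+\gamma\x+\vg,\qquad \vp_\y=\vh .
\end{equation}

\paragraph{Size of the potential.}
Let $W:=\nm{\vp}^2+m_\y f(\z)$, so that $E=W+\nm{\gamma\vu}^2$. Using \eqref{eq:sandwich} and completing the square,
\begin{equation}\label{eq:lower}
W\ge\nm{\vp_\x}^2+\Bigl\Vert\vh+\frac{m_\y}{2}\y\Bigr\Vert^2+\frac{m_\x m_\y}{2}\nm{\x}^2+\frac{m_\y^2}{4}\nm{\y}^2\ge\nm{\vp_\x}^2+4\gamma^2\nm{\z}^2 .
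\end{equation}
By \eqref{eq:velocity} and \eqref{eq:lower}, $\nm{\gamma\vu}^2\le3(\nm{\vp_\x}^2+\gamma^2\nm{\x}^2+\nm{\vg}^2)\le3(W+\nm{\vg}^2)$. So at every iterate
\begin{equation}\label{eq:upper}
E\le4\bigl(W+\nm{\vg}^2\bigr).
\end{equation}

\paragraph{One step.}
Put $\vd:=\z'-\z$, $\vs:=\vd-\vp$ and $\ve:=\vd-\vp'$. Condition \eqref{eq:accept} says $\nm{\vs}\ge2\nm{\ve}$. We bound the change in each term of $E$, recalling that $m_\y=4c$ and $\gamma(\vu'-\vu)=-c\vg'$.

For the velocity, $\vp'-\vp=[-c\vg'-\gamma\vd_\x-(\vg'-\vg);\ \vh'-\vh]$, so \eqref{eq:mono} gives
\begin{align}
\nm{\vp'}^2-\nm{\vp}^2&=2\ip{\vp'-\vp}{\vd}+\nm{\ve}^2-\nm{\vs}^2\nonumber\\
&\le-2c\ip{\vg'}{\vd_\x}-2\gamma\nm{\vd_\x}^2-8c\nm{\vd_\y}^2+\nm{\ve}^2-\nm{\vs}^2.\label{eq:A}
\end{align}
For the value, \eqref{eq:two} and $\vh=\vd_\y-\vs_\y$ give
\begin{align}
m_\y\bigl(f(\z')-f(\z)\bigr)&\le4c\ip{\vg'}{\vd_\x}+4c\ip{\vd_\y-\vs_\y}{\vd_\y}\nonumber\\
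&\le4c\ip{\vg'}{\vd_\x}+6c\nm{\vd_\y}^2+2c\nm{\vs}^2.\label{eq:B}
\end{align}
For the anchor, \eqref{eq:velocity} and the upper bound in \eqref{eq:sandwich} give
\begin{align}
\nm{\gamma\vu'}^2-\nm{\gamma\vu}^2&\le2\ip{\gamma\vu'-\gamma\vu}{\gamma\vu'}=-2c\ip{\vg'}{\vd_\x-\ve_\x+\gamma\x'+\vg'}\nonumber\\
&\le-2c\ip{\vg'}{\vd_\x}+c\nm{\ve}^2-c\nm{\vg'}^2-2c\gamma f(\z').\label{eq:C}
\end{align}
When we add \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}, the inner products cancel:
\[
E'-E\le-2\gamma\nm{\vd_\x}^2-2c\nm{\vd_\y}^2+\bigl[(1+c)\nm{\ve}^2-(1-2c)\nm{\vs}^2\bigr]-c\nm{\vg'}^2-2c\gamma f(\z').
\]
Since $\gamma\le c\le\frac14$ and $\nm{\vs}\ge2\nm{\ve}$, the bracket is at most $-\frac34\nm{\ve}^2\le-2\gamma\nm{\ve}^2$. Also $2\nm{\vd}^2+2\nm{\ve}^2\ge\nm{\vp'}^2$. Using \eqref{eq:upper} in the last step,
\[
E'-E\le-\gamma\Bigl(\nm{\vp'}^2+\nm{\vg'}^2+\frac{m_\y}{2}f(\z')\Bigr)\le-\frac\gamma2\bigl(W'+\nm{\vg'}^2\bigr)\le-\frac\gamma8E' .
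\]
This is the claimed contraction.

\paragraph{Distance to the saddle point.}
As $\vu_0=\x_0$, we have $\nm{\vp_0}=\nm{\nabla f(\z_0)}\le2L\nm{\z_0}$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:init}
E_0\le\nm{\vp_0}^2+m_\y\nm{\vp_0}\nm{\z_0}+\gamma^2\nm{\z_0}^2\le7L^2\nm{\z_0}^2 .
\end{equation}
By \eqref{eq:lower}, $E_T\ge\frac14m_\x m_\y\nm{\z_T}^2$. Together with the contraction, these two bounds prove the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $R:=\nm{\z_0-\z^*}$. Here $R$, $K$ and $\kappa$ refer to the original problem, and all other constants to the normalized one.

By Theorem~\ref{thm:inner}, each call to Algorithm~\ref{alg:inner} meets the requirement of line 4, so Theorem~\ref{thm:outer} applies. The normalization distorts distances by at most $\kappa^{1/4}$. In the original variables we therefore have $\nm{\z_T-\z^*}^2\le28\kappa^2(1+\gamma/8)^{-T}R^2$, and
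\[
T=O\Bigl(\frac{1}{\sqrt{m_\x m_\y}}\ln\frac{2\kappa R}{\epsilon}\Bigr)
\]
iterations suffice. Assumption~\ref{ass} implies $\frac14\le L\le L/m_\y\le\kappa$, so each iteration costs $2N+1=O(\sqrt L\ln(2\kappa))$ gradient evaluations.

It remains to check that $L/(m_\x m_\y)\le4K^2$. If $4L_{\x\y}=1$, the left side equals $4L\cdot L_{\x\y}/(m_\x m_\y)$. Otherwise $L_{\x\y}<1=m_\y\le L_\y=L_\x$, and it equals $L_\x/m_\x$. Normalization does not increase $K$, so both values are at most $4K^2$. \qed

\section{Extension to Constrained Problems}\label{app:constrained}
We prove Theorem~\ref{thm:constrained}, first under Assumption~\ref{ass}. Let $\mathcal Z:=\mathcal X\times\mathcal Y$, let $P$ be the projection onto $\mathcal Z$, and let $\z^*$ be the constrained saddle point. A vector $\vn$ is normal at $\z\in\mathcal Z$ if $\ip{\vn}{\w-\z}\le0$ for all $\w\in\mathcal Z$. Since $\mathcal Z$ is a product, this inequality holds blockwise. For every $\w$, the vector $\w-P[\w]$ is normal at $P[\w]$.

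\paragraph{Outer loop.}
Each iterate $\z\in\mathcal Z$ now carries a normal vector $\vn$. In \eqref{eq:residual} and Algorithm~\ref{alg:outer}, replace the partial gradients by
\[
\vg:=\nabla_\x f(\z)+\vn_\x,\qquad \vh:=\nabla_\y f(\z)-\vn_\y .
\]
For feasible points this can only increase the right side of \eqref{eq:two}, so Fact~\ref{fact:two} still holds. By optimality, $\z^*$ has a normal vector for which $\vg$ and $\vh$ vanish. Appendix~\ref{app:outer} used nothing else about $f$ before its last paragraph. Thus \eqref{eq:sandwich}, \eqref{eq:lower} and the contraction remain valid.

\paragraph{Inner loop.}
Let $\w^*$ minimize $\Psi$ over $\mathcal Z$, put $r:=\nm{\hat\z-\w^*}$, and let $G(\w):=P[\w-\nabla\Psi(\w)/\ell]$. Projected AGD uses $\w_{k+1}=G(\tilde\w_k)$. By \cite[Theorems 10.16 and 10.42]{beck}, for any $\w$ and any $\w_0\in\mathcal Z$,
\begin{gather*}
\Psi(G(\w))-\Psi(\w^*)+\tfrac\ell2\nm{G(\w)-\w^*}^2\le\tfrac\ell2\nm{\w-\w^*}^2,\\
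\Psi(\w_N)-\Psi(\w^*)\le\exp(-N/\sqrt\ell)\bigl(\Psi(\w_0)-\Psi(\w^*)+\tfrac12\nm{\w_0-\w^*}^2\bigr).
\end{gather*}
Start from $\w_0=G(\hat\z)$. Then $\nm{\w_N-\w^*}^2\le\ell\exp(-N/\sqrt\ell)r^2\le r^2/(28\ell)^2$. Return $\z':=G(\w_N)$, which is also within $r/(28\ell)$ of $\w^*$. The vector $\vv:=\ell(\w_N-\z')-\nabla\Psi(\w_N)$ is normal at $\z'$, and
\[
\nm{\nabla\Psi(\z')+\vv}\le2\ell\nm{\w_N-\z'}\le r/7\le\tfrac16\nm{\z'-\hat\z}.
\]
Attach to $\z'$ the normal vector $[\vv_\x/(1+c);\vv_\y]$. Then \eqref{eq:freeze} holds with $\nabla\Psi(\z')+\vv$ in place of $\nabla\Psi(\z')$, so line 4 is satisfied as before.

\paragraph{Initialization.}
Let $F:=[\nabla_\x f;-\nabla_\y f]$ and let $\bar\z$ be the given starting point. Set $\z_0:=P[\bar\z-F(\bar\z)/(2L)]$, with normal vector $\vn_0:=2L(\bar\z-\z_0)-F(\bar\z)$. The map $\bar\z\mapsto\z_0$ is $2$-Lipschitz and fixes $\z^*$, so $\nm{\z_0-\z^*}\le2R$. Moreover $\nm{\vp_0}=\nm{F(\z_0)+\vn_0}\le4L\nm{\z_0-\bar\z}\le12LR$. The first inequality in \eqref{eq:init} now gives $E_0=O(L^2R^2)$.

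\paragraph{Duality gap.}
From \eqref{eq:velocity} and \eqref{eq:lower} we get $\nm{\vg}^2\le3E$ and $\nm{\vh}^2\le2E$. Strong convexity and strong concavity bound the gap of $\z_T$ by
\[
\frac{\nm{\vg_T}^2}{2m_\x}+\frac{\nm{\vh_T}^2}{2m_\y}\le\frac{5E_T}{2m_\x}=O(\kappa LR^2)\,(1+\gamma/8)^{-T}.
\]
Finally we undo the normalization. Rescaling the variables preserves the gap and multiplies $R^2$ by at most $\sqrt\kappa$. Dividing $f$ by a constant divides the gap and $L$ alike. The count in Appendix~\ref{app:main} now proves the theorem. \qed

\section{Proofs of the Corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:nolog}]
Let $\Psi$ be convex and $\ell$-smooth with minimizer $\w^*$. Run $k$ steps of Nesterov's method for convex functions from $\hat\z$, followed by $k$ steps of the method OGM-G of Kim and Fessler. The output satisfies $\nm{\nabla\Psi(\z')}\le C\ell\nm{\hat\z-\w^*}/k^2$ for an absolute constant $C$; see~\cite{kim,nggd} and \cite[Remark 2.8]{diak}. With $k=\lceil\sqrt{7C\ell}\rceil$ this gives $\nm{\nabla\Psi(\z')}\le r/7$, which is all that Appendix~\ref{app:inner} needs from \eqref{eq:smallgrad}. Each iteration in Appendix~\ref{app:main} then costs $O(\sqrt L)$.
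\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
Start from a feasible $\z_0$. Subtract $\epsilon\nm{\y-\y_0}^2/(4D_\y^2)$ from $f$, and if $m_\x=0$ also add $\epsilon\nm{\x-\x_0}^2/(4D_\x^2)$. On $\mathcal Z$ this changes $f$ by at most $\epsilon/4$, and hence the gap by at most $\epsilon/2$. The missing moduli become $\epsilon/(2D_\y^2)$ and $\epsilon/(2D_\x^2)$, respectively. The corresponding smoothness constants grow by the same amounts, so $L$ grows by a factor of at most $3/2$. Apply Theorem~\ref{thm:constrained} with accuracy $\epsilon/2$ and $R=D_\x+D_\y$.
\end{proof}

\end{document}
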